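# Likelihood ratios for the Luria-Delbrück distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Luria-Delbrück distribution describes the number of mutants in a cell culture. It depends on the expected number of mutations $\alpha$ and on the relative fitness $\rho$ of normal cells. We ask whether a larger mutant count is stronger evidence for a larger $\alpha$. This always holds if and only if $\rho\le 1/2$, that is, if mutants grow at least twice as fast as normal cells. For $\rho>1/2$, every likelihood ratio rises to a single peak and then falls, and enlarging a large enough jackpot lowers the maximum likelihood estimate of $\alpha$. As $\alpha$ tends to infinity, a positive proportion of the cultures lies beyond the peak exactly when $1/2<\rho<2$. The log-likelihood is concave in $\alpha$ for $\rho\le 0.85$, but can have two local maxima in the classical case $\rho=1$. A conjecture of Simon on positive stable densities follows as a limiting case.

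## 1. Introduction

Since Luria and Delbrück (1943), mutation probabilities have been measured by growing parallel cultures and counting the mutants in each. Hamon and Ycart (2012) derived the limit law of such a count from a branching process model. Their description of it is the following:

- the number $N$ of mutations is Poisson with parameter $\alpha$;
- the mutations give rise to independent clones, whose sizes $Y_1,Y_2,\dots$ follow the Yule distribution $p_k=\rho B(\rho+1,k)$, $k\ge1$;
- only the total $X=Y_1+\dots+Y_N$ is observed.

Here $\rho$ is the growth rate of normal cells divided by that of mutants. The law of $X$ is denoted by LD$(\alpha,\rho)$, and its probabilities by $q_k(\alpha)$. Throughout the paper $\rho$ is fixed, and $\alpha$ is the unknown.

Hamon and Ycart discuss two ways of damping very large counts, or jackpots: Winsorization and the empirical generating function. This raises the question of what a large count says about $\alpha$ in the first place. Of two counts, is the larger one the stronger evidence for a high mutation rate? If not, how are the counts ranked?

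Evidence can be measured by the likelihood ratio $q_k(\beta)/q_k(\alpha)$, or by the expected number of mutations given the count:
$$y_k(\alpha)=\mathbb E[N\mid X=k].$$
The score is $y_k(\alpha)/\alpha-1$. Say that a sequence $(u_k)_{k\ge0}$ *has its peak at* $K$ if
$$u_0<u_1<\dots<u_{K-1}\le u_K>u_{K+1}>u_{K+2}>\cdots$$
The value $K=\infty$ is allowed, and means that the sequence is strictly increasing.

**Theorem 1.1.** *Let $\rho>0$ and $0<\alpha<\beta$. The sequence $y_k(\alpha)$ has a peak $K(\alpha)$, the sequence $q_k(\beta)/q_k(\alpha)$ has a peak $K(\alpha,\beta)$, and*
$$2\le K(\alpha)\le K(\alpha,\beta)\le K(\beta).$$
*If $\rho\le1/2$, all these peaks are infinite. If $\rho>1/2$, they are all finite.*

The statement can be read as follows.

1. A huge count is due to one early mutation, and says nothing about the others: $y_k(\alpha)$ tends to $1+\alpha$ as $k\to\infty$. For $\rho\le1/2$ this limit is approached from below, and the family has monotone likelihood ratio.
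2. For $\rho>1/2$ the sequence overshoots its limit, and the strongest evidence comes from an intermediate count. For $\rho=1$ and small $\alpha$, that count is $10$.
3. The rejection region $\{k:q_k(\beta)>\lambda q_k(\alpha)\}$ of a Neyman-Pearson test on one culture is always an interval. For $\rho>1/2$ and small levels it is bounded, so the largest jackpots do not lead to rejection.

Our second objective is the Maximum Likelihood (ML) estimator of $\alpha$, usually computed by the iterative algorithms of Zheng (2005). Theorem 4.1 shows that it increases with every count if and only if $\rho\le1/2$. It also shows that the likelihood has a single maximum when $\rho\le0.85$, and may have several when $\rho\ge1$ or $\rho$ is close to $1$. The exact threshold for that last property is not determined here. Theorem 5.1 gives the limiting proportion of cultures beyond the peak.

A compound Poisson family has monotone likelihood ratio when the jump distribution is log-concave: see Karlin (1968), and Derbazi (2026) for a recent account. This criterion never applies here, since the Yule distribution is strictly log-convex. Pakes (2022) studied the unimodality of mutant number laws themselves, which is a different property.

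The closest results concern the positive stable density $f_\rho$ of index $\rho<1$. Simon (2011) proved that its scale family has monotone likelihood ratio if and only if $\rho\le1/2$. For $\rho>1/2$, Simon (2016, section 3.2) conjectured that $tf_\rho'(t)/f_\rho(t)$ decreases and then increases, and showed that it decreases up to the mode. Ferreira and Simon (2024) proved that the associated Mittag-Leffler density is log-concave exactly for $\rho\le0.7716\ldots$ The LD family is not a scale family, and our main argument is a direct induction on the count. Letting $\alpha$ tend to infinity then proves Simon's conjecture (Corollary 5.2), of which we know no earlier proof.

Section 2 contains the induction, and Theorem 1.1 is deduced from it in section 3. ML estimators are treated in section 4, and large values of $\alpha$ in section 5. A count of sign changes needed in section 4 is given in the appendix.

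## 2. Ratios of consecutive probabilities

Unless otherwise stated, primes denote derivatives in $\alpha$. Let $p^{*j}$ be the $j$-th convolution power of the Yule distribution. Then $q_0=e^{-\alpha}$, and for $k\ge1$:
$$q_k(\alpha)=e^{-\alpha}\sum_{j=1}^k p_k^{*j}\,\frac{\alpha^j}{j!}.$$
With $V_k=\operatorname{Var}(N\mid X=k)$, differentiation gives
$$y_k=\alpha+\alpha\frac{q_k'}{q_k},\qquad \alpha y_k'=V_k,\qquad \alpha^2(\log q_k)''=V_k-y_k. \tag{2.1}$$
For $k\ge2$, the function $y_k$ is analytic on $[0,\infty)$ with positive derivative. In particular $y_k'(0)=p_k^{*2}/(2p_k)$.

Let $h$ be the generating function of the Yule distribution, and $g=e^{\alpha(h-1)}$ that of $X$. Since $p_1=\rho/(1+\rho)$ and $(k+\rho)p_k=(k-1)p_{k-1}$ for $k\ge2$,
$$z(1-z)\,\partial_zh=\rho(z-h). \tag{2.2}$$
Hence $z(1-z)\partial_zg=\rho\alpha(z-1)g-\rho\alpha\,\partial_\alpha g$. Identifying coefficients yields the classical forward equation, which goes back to Lea and Coulson (1949) for $\rho=1$. With $q_{-1}=0$, it reads:
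$$\rho\alpha\,q_k'=(k-1+\rho\alpha)\,q_{k-1}-(k+\rho\alpha)\,q_k. \tag{2.3}$$

For $k\ge1$, set
$$r_k=\frac{q_k}{q_{k-1}},\qquad m_k=k-1+\rho\alpha,\qquad b_k=k+\rho y_k.$$
The functions $r_1=p_1\alpha$ and $r_2=p_2/p_1+p_1\alpha/2$ are affine and increasing. For $k\ge2$, $r_k$ is analytic and positive on $[0,\infty)$, tends to infinity with $\alpha$, and satisfies $r_k(0)=(k-1)/(k+\rho)<1$. From (2.1) and (2.3),
$$y_k-y_{k-1}=\alpha\frac{r_k'}{r_k},\qquad b_k=\frac{m_k}{r_k}. \tag{2.4}$$
Thus $b_{k-1}=b_k-1-\rho\alpha r_k'/r_k$. For $k\ge2$, this expresses $r_{k-1}$ in terms of $r_k$:
$$\frac{m_{k-1}\,r_k}{r_{k-1}}=m_k-r_k-\rho\alpha\,r_k'. \tag{2.5}$$

We need to show that $r_k$ has at most one turning point. The stronger property that passes from $k-1$ to $k$ is convexity on the increasing branch.

**Proposition 2.1.** *There exist finite numbers $0=\alpha_1=\alpha_2\le\alpha_3\le\cdots$ such that for every $k\ge1$:*
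$$r_k'<0\ \text{ on }(0,\alpha_k),\qquad r_k'>0\ \text{ on }(\alpha_k,\infty),\qquad r_k''\ge0\ \text{ on }[\alpha_k,\infty).$$
*Moreover $\alpha_{k-1}<\alpha_k$ whenever $\alpha_k>0$.*

*Proof.* The cases $k=1,2$ are clear. Let $k\ge3$ and assume the result for $k-1$. Write $r=r_k$, $s=r_{k-1}$, $m=m_{k-1}$, and
$$D=m+1-r-\rho\alpha r'.$$
By (2.5), $sD=mr$, so that $D>0$ on $[0,\infty)$. Its derivatives are
$$D'=\rho-(1+\rho)r'-\rho\alpha r'',\qquad D''=-(1+2\rho)r''-\rho\alpha r'''.$$
Put $u=\rho/m$, $v=r'/r$ and $w=D'/D$. Differentiating $sD=mr$ once and twice gives $s'/s=u-w+v$, and
$$\Big(\frac1r+\frac{1+2\rho}{D}\Big)r''+\frac{\rho\alpha}{D}\,r'''=\frac{s''}{s}+2(u-w)(w-v). \tag{2.6}$$
Since $D/r=b_{k-1}$, we have $w-v=b_{k-1}'/b_{k-1}>0$ on $[0,\infty)$. The other factor is given by
$$mD\,(u-w)=\rho\,(1-r+\alpha r')+(1+\rho)(k-2)\,r'+\rho m\,\alpha r''.$$

Consider a point $\alpha\ge0$ at which
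$$r'\ge0,\qquad \alpha r''\ge0,\qquad r-\alpha r'<1. \tag{2.7}$$
At such a point $u-w>0$, hence $s'>0$. The induction hypothesis then gives $s''\ge0$. Therefore (2.7) implies that $s'$ and the left side of (2.6) are both positive.

Define $\alpha_k=\inf\{\alpha>0:r'(\alpha)\ge0\}$, which is finite because $r$ tends to infinity. Then $r'(\alpha_k)\ge0$ and $r(\alpha_k)\le r(0)<1$. If $\alpha_k>0$, then $r''(\alpha_k)\ge0$, because $r'$ is negative on the left of $\alpha_k$. If $\alpha_k=0$, then (2.7) holds at $0$, and (2.6) gives $r''(0)>0$.

Let $\gamma$ be the supremum of those $\alpha\ge\alpha_k$ such that $r''\ge0$ on $[\alpha_k,\alpha]$. Between $\alpha_k$ and $\gamma$, the function $r'$ is nondecreasing and $r-\alpha r'$ is nonincreasing, so (2.7) holds there. If $\gamma$ were finite, we would have $\gamma>0$ and $r''(\gamma)=0$. Then (2.6) would give $r'''(\gamma)>0$, and $r''$ would be positive just after $\gamma$. This contradicts the definition of $\gamma$.

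Thus $r''\ge0$ on $[\alpha_k,\infty)$. As $r$ is analytic and not constant, $r'>0$ on $(\alpha_k,\infty)$. Finally (2.7) holds at $\alpha_k$, so $s'(\alpha_k)>0$. This forces either $\alpha_{k-1}<\alpha_k$ or $\alpha_{k-1}=\alpha_k=0$. ∎

Two by-products will be used in section 4.

**Proposition 2.2.** *Let $k\ge1$. For every $\alpha>0$, $y_k-y_{k-1}\le1$. For $\alpha\ge\alpha_k$, $y_k-V_k\ge1$.*

*Proof.* Since $y_0=0$, $y_1=1$ and $V_1=0$, we may assume $k\ge2$. The function $b_k=m_k/r_k$ increases, so $\alpha r_k'/r_k\le\rho\alpha/m_k\le1$. By (2.4) this is the first claim.

Differentiating $b_kr_k=m_k$ twice gives $b_k''r_k=-2b_k'r_k'-b_kr_k''$, which is nonpositive on $[\alpha_k,\infty)$. Hence the function
$$b_k-\alpha b_k'=k+\rho(y_k-V_k)$$
is nondecreasing on that interval. As $\alpha_kr_k'(\alpha_k)=0$, its value at $\alpha_k$ is
$$\frac{k-1}{r_k(\alpha_k)}\ge\frac{k-1}{r_k(0)}=k+\rho.\qquad∎$$

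## 3. Likelihood ratios

This section proves Theorem 1.1. By (2.4) and Proposition 2.1, the sequence $y_k(\alpha)$ has its peak at
$$K(\alpha)=\sup\{k:\alpha_k\le\alpha\}\ge2. \tag{3.1}$$
For the likelihood ratio $L_k=q_k(\beta)/q_k(\alpha)$, observe that $L_k/L_{k-1}=r_k(\beta)/r_k(\alpha)$. This exceeds $1$ for $k=1,2$.

**Proposition 3.1.** *Let $k\ge3$ and $0<\alpha<\beta$. If $r_k(\beta)\ge r_k(\alpha)$, then $r_{k-1}(\beta)>r_{k-1}(\alpha)$.*

*Proof.* The function $r_{k-1}$ is strictly increasing on $[\alpha_k,\infty)$, so we may assume $\alpha<\alpha_k$. There is then $\gamma\in(\alpha_k,\beta]$ with $r_k(\gamma)=r_k(\alpha)$. Call this common value $r$. We have $r<1$ and $r_k'(\alpha)<0<r_k'(\gamma)$. Applying (2.5) at both points,
$$\frac{r}{r_{k-1}(\gamma)}<1+\frac{1-r}{k-2+\rho\gamma}<1+\frac{1-r}{k-2+\rho\alpha}<\frac{r}{r_{k-1}(\alpha)}.$$
Hence $r_{k-1}(\alpha)<r_{k-1}(\gamma)\le r_{k-1}(\beta)$. ∎

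It follows that $(L_k)$ has its peak at $K(\alpha,\beta)=\sup\{k:r_k(\beta)\ge r_k(\alpha)\}$. If $\alpha_k\le\alpha$ then $r_k(\beta)>r_k(\alpha)$, and if $\alpha_k>\beta$ then $r_k(\beta)<r_k(\alpha)$. So $K(\alpha)\le K(\alpha,\beta)\le K(\beta)$.

It remains to decide when the peaks are finite. The sequence $p_k$ decreases, and is equivalent to $\rho\,\Gamma(1+\rho)k^{-1-\rho}$. For such a regularly varying sequence it is classical that $p_k^{*j}\sim jp_k$ for fixed $j$ (Chover, Ney and Wainger, 1973). If $j$ clone sizes add up to $k$, one of them is at least $k/j$. Therefore, for a constant $C$ depending only on $\rho$,
$$p_k^{*j}\le j\,p_{\lceil k/j\rceil}\le Cj^{2+\rho}p_k. \tag{3.2}$$
Dominated convergence gives the following limits as $k\to\infty$ (see Pakes, 1993, for the first):
$$\frac{q_k(\alpha)}{p_k}\to\alpha,\qquad y_k(\alpha)\to\frac{\mathbb E[N^2]}{\mathbb E[N]}=1+\alpha. \tag{3.3}$$

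*The case $\rho\le1/2$.* Let $e_l=2p_l-p_l^{*2}$ be the coefficients of $1-(1-h)^2$. By (2.2), $z(1-z)\partial_z(h^2)=2\rho(zh-h^2)$. So for $l\ge2$,
$$(l+2\rho)\,p_l^{*2}=(l-1)\,p_{l-1}^{*2}+2\rho\,p_{l-1}, \tag{3.4}$$
and consequently
$$(l+2\rho)\,e_l=(l-1)\,e_{l-1}-2\rho\,(p_{l-1}-p_l)<(l-1)\,e_{l-1}. \tag{3.5}$$

Suppose $\alpha_k>0$ for some $k$. Then $r_l'(0)\le0$ for all $l\ge k$. By (2.4), the sequence $2y_l'(0)=p_l^{*2}/p_l$ is nonincreasing from $l=k$ on. Its limit is $2$, so $e_k\le0$. By (3.5), $e_{k+1}<0$, and iterating (3.5) gives $c>0$ such that $e_l\le-c\,l^{-1-2\rho}$ for all $l>k$. Since $2\rho\le1$, the series $\sum le_l$ diverges to $-\infty$. Thus
$$\frac{(1-h(z))^2}{1-z}=\sum_{l\ge1}e_l\,\frac{1-z^l}{1-z}\longrightarrow-\infty\qquad(z\uparrow1),$$
which is absurd. All the $\alpha_k$ are therefore null, and all peaks are infinite.

*The case $\rho>1/2$.* Suppose $K(\alpha)=\infty$ for some $\alpha$. Then $K(\alpha,2\alpha)=\infty$, so by (3.3) the ratio $q_k(2\alpha)/q_k(\alpha)$ increases strictly to $2$. The coefficients $d_k=2q_k(\alpha)-q_k(2\alpha)$ of $1-(1-g)^2$ are then positive, and
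$$(1-g(z))^2=\sum_{k\ge1}d_k(1-z^k)\ge d_1(1-z).$$
On the other hand $1-z^Y\le\sqrt{Y(1-z)}$, and $\mathbb E\sqrt Y<\infty$ for a Yule variable $Y$ with $\rho>1/2$. By dominated convergence,
$$1-g(z)\le\alpha(1-h(z))=o(\sqrt{1-z}),$$
a contradiction. All peaks are therefore finite, and $\alpha_k$ tends to infinity. The proof of Theorem 1.1 is complete. ∎

As an example, take $\rho=1$. For $k=9,10,11$, formula (3.4) gives the values $2.44286$, $2.44299$, $2.43968$ of $p_k^{*2}/p_k$. Hence $\alpha_{10}=0<\alpha_{11}$, and $K(\alpha)=10$ for $\alpha<\alpha_{11}$.

## 4. Maximum Likelihood estimators

For a sample of counts $(x_1,\dots,x_n)$, not all null, let
$$\ell(\alpha)=\sum_{i=1}^n\log q_{x_i}(\alpha).$$
This function tends to $-\infty$ at $0$ and at infinity. Any point at which it attains its maximum is called an ML estimate.

**Theorem 4.1.**

1. *If $\rho\le0.85$, then $\ell''<0$ on $(0,\infty)$ for every sample, and the ML estimate is unique.*
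2. *There exists $\rho_1<1$ such that for every $\rho>\rho_1$, the log-likelihood of some sample has at least two strict local maxima.*
3. *If $\rho\le1/2$, the ML estimate is a strictly increasing function of each count.*
4. *Let $\rho>1/2$ and $n\ge2$, and fix any counts $x_1,\dots,x_{n-1}$. There exists $k_0$ such that for $k_0\le k<l$, every ML estimate obtained with $x_n=l$ is strictly smaller than every ML estimate obtained with $x_n=k$.*

By the last assertion, when $\rho>1/2$, Winsorizing a jackpot at a high enough bound *raises* the estimate of $\alpha$.

The first assertion relies on the following proposition, proved in the appendix. Define
$$w_k=\alpha^2q_k''-4\alpha q_k'+4q_k=q_k\big[(y_k-\alpha-2)^2+V_k-y_k\big], \tag{4.1}$$
where the second equality comes from (2.1).

**Proposition 4.2.** *Let $\rho\le0.85$ and $\alpha>0$. If $w_j<0$, then $w_k<0$ for all $k\ge j$.*

*Proof of assertion 1.* By (2.1), it suffices to show that $V_k<y_k$ for all $k\ge1$. For $k\le K(\alpha)$ this follows from Proposition 2.2, which settles the case $\rho\le1/2$.

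Let $1/2<\rho\le0.85$. After its peak, $y_k$ decreases strictly to $1+\alpha$. So there is a first index $j$ with $y_j>1+\alpha$, and $1\le j\le K(\alpha)$. Proposition 2.2 gives $y_j\le2+\alpha$ and $y_j-V_j\ge1$, whence $w_j<0$. By Proposition 4.2 and (4.1), $V_k<y_k$ for all $k\ge j$. ∎

*Proof of assertion 2.* Let $\rho\ge1$. We first show that $\log q_k$ is not concave when $k$ is large.

View $(X_\alpha)_{\alpha\ge0}$ as a compound Poisson process, and let $T$ be the first $\alpha$ at which $X_\alpha>k$. Summing (2.3) shows that $T$ has density
$$\tau(\alpha)=\Big(1+\frac{k}{\rho\alpha}\Big)q_k(\alpha).$$
With $Y$ a Yule variable, set
$$M=\mathbb E[Y\mathbf 1_{Y\le k}],\qquad t=\frac kM,\qquad \varepsilon^2=\frac{\mathbb E[Y^2\mathbf 1_{Y\le k}]}{kM},\qquad \eta=t\,\mathbb P(Y>k).$$
For $\rho=1$, both $\varepsilon^2$ and $\eta$ are of order $1/\log k$. For $\rho>1$, each lies between two negative powers of $k$. In all cases $\varepsilon$, $\eta$ and $\varepsilon\log(1/(\varepsilon\eta))$ tend to $0$.

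The sum of the jumps of size at most $k$, up to time $\alpha$, has mean $k\alpha/t$ and variance $k^2\varepsilon^2\alpha/t$. A larger jump occurs before time $t$ with probability at most $\eta$. Chebyshev's inequality at the times $t(1\pm4\varepsilon)$ gives, for large $k$,
$$\mathbb P(|T-t|\le4\varepsilon t)\ge\tfrac12.$$
Considering a jump larger than $k$ between $t/4$ and $t/2$, we also get
$$\mathbb P(t/4<T\le t/2)\ge\tfrac12(1-e^{-\eta/4})\ge\eta/16.$$
So there are points $a_0\in[t/4,t/2]$ and $a_1\in[3t/4,2t]$ with $\tau(a_0)\ge\eta/(4t)$ and $\tau(a_1)\ge1/(16\varepsilon t)$.

On $[t/4,2t]$, the ratio $\tau/q_k$ varies by a factor of at most $8$. If $\log q_k$ were concave, then for $0\le\lambda\le1$,
$$\tau(\lambda a_0+(1-\lambda)a_1)\ge\frac{(4\varepsilon\eta)^\lambda}{128\,\varepsilon t}.$$
Integrating over $[a_0,a_1]$ would give
$$1\ge\frac{1-4\varepsilon\eta}{512\,\varepsilon\log(1/(4\varepsilon\eta))}.$$
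This is false for large $k$, since the right side tends to infinity.

Fix such a $k$, and an open interval on which $(\log q_k)''>0$. On that interval $k>K(\alpha)$ by Proposition 2.2. Hence $y_k>1+\alpha$, and $(\log q_k)'$ is positive. Being also strictly increasing, it takes a positive rational value $n_0/n_1$ there.

The sample made of $n_0$ zeros and $n_1$ counts equal to $k$ has log-likelihood $n_1\log q_k-n_0\alpha$. This function has a strict local minimum, hence a local maximum on each side of it. These maxima are strict by analyticity.

Finally, for the sample built with $\rho=1$, there are three points at which $\ell$ takes its strictly smallest value at the middle one. By continuity in $\rho$, this persists for $\rho$ close to $1$. ∎

*Proof of assertion 3.* The likelihood equation is $\sum_i y_{x_i}(\alpha)/\alpha=n$. Its left side is strictly decreasing in $\alpha$ by assertion 1, and strictly increasing in each $x_i$ by Theorem 1.1. ∎

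*Proof of assertion 4.* Let $\Lambda=q_{x_1}\cdots q_{x_{n-1}}$, which is $e^{-(n-1)\alpha}$ times a polynomial. By (3.2), $\Lambda q_k/p_k$ tends to $0$ as $\alpha\to\infty$, uniformly in $k\ge1$. Its value at $\alpha=1$ is at least $\Lambda(1)/e$. So all ML estimates lie in an interval $(0,A]$ that does not depend on $x_n\ge1$.

Choose $k_0$ with $\alpha_{k_0}>A$. For $k_0\le k<l$, the function $R=q_l/q_k=r_{k+1}\cdots r_l$ has negative derivative on $(0,A]$. Let $\hat\alpha$ maximize $\Lambda q_k$. The likelihood $\Lambda q_l=\Lambda q_kR$ is strictly smaller on $(\hat\alpha,A]$ than at $\hat\alpha$, and its derivative at $\hat\alpha$ is negative. All its maximizers are therefore smaller than $\hat\alpha$. ∎

## 5. Stable limits

The decreasing branch would matter little if it were confined to extremely rare counts. This section shows that for $1/2<\rho<2$ and large $\alpha$, it is not.

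Define the increasing maps
$$U_\alpha(k)=\begin{cases}\log k-\rho^{-1}\log\alpha&\text{if }\rho<1,\\[2pt] (k-\alpha\log\alpha)/\alpha&\text{if }\rho=1,\\[2pt] \big(k-\alpha\rho/(\rho-1)\big)/\gamma_\alpha&\text{if }\rho>1,\end{cases}$$
where $\gamma_\alpha$ equals $\alpha^{1/\rho}$, $\sqrt{\alpha\log\alpha}$ or $\sqrt\alpha$, according as $\rho<2$, $\rho=2$ or $\rho>2$.

As $\alpha\to\infty$, $U_\alpha(X_\alpha)$ converges in distribution to a random variable $S$. This is the classical stable limit theorem (Feller, 1971, chapter XVII); see Möhle (2005) and Keller and Antal (2015) for the LD distribution. The limit is:

- the logarithm of a positive stable variable of index $\rho$, if $\rho<1$;
- stable of index $\rho$ and totally skewed to the right, if $1\le\rho<2$;
- Gaussian, if $\rho\ge2$.

In every case the density $f$ of $S$ is positive and analytic on $\mathbb R$ (Zolotarev, 1986, chapter 2). Let $\sigma(x)=-\frac{d}{dx}\log f(x)$.

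**Theorem 5.1.** *If $1/2<\rho<2$, there is a real $x_\rho$ such that $\sigma$ is strictly increasing on $(-\infty,x_\rho]$ and strictly decreasing on $[x_\rho,\infty)$. As $\alpha\to\infty$,*
$$U_\alpha(K(\alpha))\to x_\rho,\qquad \mathbb P(X_\alpha>K(\alpha))\to\mathbb P(S>x_\rho)\in(0,1).$$
*If $\rho\ge2$, then $\mathbb P(X_\alpha>K(\alpha))\to0$.*

*Proof.* For a real $c\ne0$, let $\beta$ be equal to
$$\alpha e^{\rho c},\qquad \alpha\Big(1+\frac c{\log\alpha}\Big),\qquad\text{or}\qquad \alpha+c\,\gamma_\alpha\frac{\rho-1}\rho,$$
according as $\rho<1$, $\rho=1$ or $\rho>1$. For large $\alpha$, $\beta-\alpha$ has the sign of $c$. Moreover $U_\alpha(X_\beta)$ converges in distribution to $S+c$.

Let $x^*\in[-\infty,\infty]$ be the limit of $U_\alpha(K(\alpha))$ along some subsequence. Take $c>0$. By Theorem 1.1, $q_k(\beta)/q_k(\alpha)$ is nondecreasing for $k\le K(\alpha)$. Let $I$ and $J$ be compact intervals in $(-\infty,x^*)$, with $I$ on the left of $J$. Far enough along the subsequence,
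$$\frac{\mathbb P(U_\alpha(X_\beta)\in I)}{\mathbb P(U_\alpha(X_\alpha)\in I)}\le\frac{\mathbb P(U_\alpha(X_\beta)\in J)}{\mathbb P(U_\alpha(X_\alpha)\in J)}.$$
Pass to the limit, then shrink $I$ and $J$ to points. It follows that $f(x-c)/f(x)$ is nondecreasing on $(-\infty,x^*)$. Taking logarithms, dividing by $c$ and letting $c\to0$, so is $\sigma$.

For $c<0$ we have $\beta<\alpha$, and $q_k(\alpha)/q_k(\beta)$ decreases for $k\ge K(\alpha)$. The same argument shows that $\sigma$ is nonincreasing on $(x^*,\infty)$.

Since $f$ is integrable, $\sigma$ is not constant. Being analytic, it is constant on no interval. Its monotonicity is therefore strict, and $x^*$ does not depend on the subsequence. The value $x^*=-\infty$ is excluded, because a positive log-convex function on $\mathbb R$ is not integrable. Thus $x^*=+\infty$ if $f$ is log-concave, and $x^*$ is finite otherwise.

The Gaussian density is log-concave. For $1\le\rho<2$, $f$ has infinite variance and is not log-concave. For $1/2<\rho<1$, it is not log-concave by Simon (2011): the logarithm of a positive stable variable has a log-concave density if and only if the index is at most $1/2$. The limits of the probabilities follow from the convergence of $U_\alpha(X_\alpha)$. ∎

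For $\rho<1$, up to a translation, $f(x)=e^xf_\rho(e^x)$. Then $\sigma(\log t)=-1-tf_\rho'(t)/f_\rho(t)$, the derivative being taken in $t$. This gives the statement conjectured in Simon (2016).

**Corollary 5.2.** *Let $f_\rho$ be the positive stable density of index $\rho\in(1/2,1)$. On $(0,\infty)$, the function $t\mapsto tf_\rho'(t)/f_\rho(t)$ is first strictly decreasing, then strictly increasing.*

## Appendix A. Proof of Proposition 4.2

We write $w_k$ as an integral along the branch cut of its generating function, and count the zeros of the integrand. The idea of controlling sign changes through the level crossings of a boundary argument is borrowed from the theory of bell-shaped functions and sequences (Kwaśnicki, 2020; Kwaśnicki and Wszoła, 2023). The hypothesis $\rho\le0.85$ is used only through
$$\rho<1\qquad\text{and}\qquad\cot\pi\rho\ge-2.$$

Let $\varphi=1-h$. By (4.1), the generating function of $(w_k)$ is
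$$F=(2+\alpha\varphi)^2e^{-\alpha\varphi}.$$
With $v=1-1/z$, the Beta integral for $p_k$ gives
$$\varphi(z)=\rho v\int_0^1\frac{t^{\rho-1}}{v-t}\,dt.$$
So $\varphi$ extends analytically to $\mathbb C\setminus[1,\infty)$. Writing the integral as $\int_0^\infty-\int_1^\infty$, we get for $|v|<1$, $v\notin[0,1)$:
$$\varphi(z)=\frac{\pi\rho}{\sin\pi\rho}(-v)^\rho+\chi(v),\qquad \chi(v)=\rho\sum_{j\ge1}\frac{v^j}{j-\rho}. \tag{A.1}$$
In particular $F$ is bounded near $z=1$. Near $v=1$, the function
$$\varphi(z)-\rho v^\rho\log(1-z)=\rho v\int_0^1\frac{t^{\rho-1}-v^{\rho-1}}{v-t}\,dt$$
is bounded. Hence $F(z)=O(|z|^{-\alpha\rho}\log^2|z|)$ at infinity.

On the upper side of the cut, $v$ runs over $(0,1)$. There (A.1) gives $2+\alpha\varphi=A-ix$, with
$$x=\pi\alpha\rho\,v^\rho,\qquad A=2+x\cot\pi\rho+\alpha\chi(v).$$
Let $\theta\in(0,\pi)$ be the argument of $A+ix$, and $\Theta=x-2\theta$. The imaginary part of $F$ is
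$$\Psi(v)=e^{2-A}(A^2+x^2)\sin\Theta.$$
For real $\kappa>-\alpha\rho$, define the absolutely convergent integral
$$W(\kappa)=\frac1\pi\int_0^1\Psi(v)\,(1-v)^{\kappa-1}\,dv.$$
Deform the contour in Cauchy's formula for the $k$-th coefficient of $F$ onto the cut. By the bounds above, this is legitimate for every integer $k>-\alpha\rho$. It gives $W(k)=w_k$ if $k\ge0$, and $W(k)=0$ if $k<0$. With $n=\lceil\alpha\rho\rceil$, the function $W$ thus has at least $n-1$ negative zeros.

We now show that $\Psi$ has at most $n$ zeros. Take $x\in(0,\pi\alpha\rho)$ as the variable. From (A.1),
$$A-x\frac{dA}{dx}=2-\frac{\alpha v}{1-v}<2.$$
Therefore
$$\frac{d\Theta}{dx}=1-2\,\frac{A-x\,dA/dx}{A^2+x^2}>1-\frac4{A^2+x^2}. \tag{A.2}$$
At a zero of $\Psi$, we have $\Theta=j\pi$ for some integer $j$. We claim that $A^2+x^2\ge4$ at such a point.

- If $j$ is even, then $A^2+x^2=x^2/\sin^2\theta=x^2/\sin^2(x/2)\ge4$.
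- If $j$ is odd, then $A=x\cot\theta=-x\tan(x/2)$. For $x<2$ this gives $A\le-x^2/2$. But $A>2-2x$, since $\cot\pi\rho\ge-2$ and $\chi>0$. The two inequalities together give $(x-2)^2<0$. So $x\ge2$, and the claim holds.

By (A.2), $\Theta$ has positive derivative whenever it is a multiple of $\pi$. Each multiple is therefore reached at most once. No negative multiple is reached, because $\Theta$ tends to $0$ with $x$. Moreover $\Theta<x<\pi\alpha\rho$. Only the levels $0,\pi,\dots,(n-1)\pi$ remain, so $\Psi$ has at most $n$ zeros.

By Descartes' rule of signs for Laplace transforms, the number of real zeros of $W$ does not exceed the number of sign changes of $\Psi$ (Pólya and Szegő, 1976, Part V, chapter 1). Since $n-1$ zeros are negative, $W$ has at most one zero in $[0,\infty)$.

Now $W(0)=(2+\alpha)^2e^{-\alpha}>0$. If $W(j)=w_j<0$, that zero lies in $(0,j)$, and $W$ is negative on $[j,\infty)$. ∎
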